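\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{amsmath,amsfonts,bm,cite}

\newtheorem{property}{Property}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}

\newcommand{\T}{^{\mathrm{T}}}
\newcommand{\bq}{\mathbf{q}}\newcommand{\be}{\mathbf{e}}
\newcommand{\bz}{\mathbf{z}}\newcommand{\by}{\mathbf{y}}
\newcommand{\bw}{\mathbf{w}}\newcommand{\bu}{\mathbf{u}}
\newcommand{\bs}{\mathbf{s}}\newcommand{\bn}{\mathbf{n}}
\newcommand{\bp}{\mathbf{p}}\newcommand{\ba}{\mathbf{a}}
\newcommand{\bff}{\mathbf{f}}\newcommand{\bF}{\mathbf{F}}
\newcommand{\bL}{\mathbf{L}}\newcommand{\bM}{\mathbf{M}}
\newcommand{\bQ}{\mathbf{Q}}\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bsg}{\bm{\sigma}}\newcommand{\bdl}{\bm{\delta}}

\begin{document}

\title{Load Thresholds for Omnidirectional Trajectory Tracking of Independently Driven and Steered Robots With Coulomb Contact: PI-Based Design and Fundamental Limits}
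\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how accurately a robot with ordinary steered wheels can track all pose references of bounded velocity and acceleration. The contacts obey isotropic Coulomb friction of uncertain magnitude, and the load varies in a compact set. The steering has unlimited range and torque, but its rate is limited to $\Omega$. The drive torque is limited to $\bar\tau$. Apart from a borderline case, it is shown that stronger drives make the worst-case ultimate pose error arbitrarily small, at fixed $\Omega$, if and only if some fixed arrangement of omni wheels at the same contacts could carry all external and inertial loads. For large $\Omega$ and $\bar\tau$, the optimal error is of order $(\Omega\bar\tau)^{-2}$ if such an arrangement has a positive margin with any one wheel removed. It is of order $\Omega^{-2}$ if the loads lie strictly between the omni-wheel limit and the friction limit. Control without slip never does better than order $\Omega^{-2}$. The lower bounds hold even with full knowledge of the future. The upper bounds are attained from every initial state by causal controllers with high-gain PI motor loops and exact measurements, without excluding stops, reversals or kinematic singularities.
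\end{abstract}

\renewcommand{\abstractname}{Note to Practitioners}
\begin{abstract}
A steered platform must turn its wheels before it can roll in a new direction, and it falls behind its reference while it does so. Within a rigid dry-friction model, this paper gives a test for whether the drive motors can remove that error. The test needs the wheel positions, the inertia, the guaranteed friction and the expected loads. Under light loads, slowly moving wheels should be parked at fixed angles and spun back and forth, and the wheels should change mode one at a time. Under heavy loads that friction can still carry, the usual shortest-turn steering rule already has the best possible dependence on the steering rate. The constants are conservative, and tire compliance, wear and sensor noise are not modelled. No experiments are reported.
\end{abstract}

\section{Introduction}

\subsection{Motivation}

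Robots with independently driven and steered wheels are used in place of omnidirectional platforms, on floors and on walls. For a wall-climbing robot of this kind, \'Caran, Mili\'c, \v{S}vaco and Jerbi\'c \cite{CMSJ} proved that a PI-like inner loop keeps the velocity and integral errors ultimately bounded. Their analysis uses a reduced model without slip and assumes that the configuration error is bounded. As they point out, it does not prove tracking for the complete cascade. Their experiments also show peaks in the steering rate when the commanded velocity changes sign.

In \cite[Remark 1]{CMSJ} it is suggested that the robot could be regarded as holonomic once frictional slip is admitted. Slip removes the velocity constraints, but lateral friction always opposes lateral motion. It is therefore unclear whether the new freedom can be controlled. The present work asks when it can, and what accuracy the complete robot can then reach with limited actuators.

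\subsection{Related Work}

The singularities of robots with several steered wheels were analysed in \cite{TAM96}. Later controllers respect the steering limits by slowing down along a path \cite{OAGM13}, by rerouting the instantaneous centre of rotation \cite{SCFP17,SCKPF19}, or by stopping to reposition the wheels \cite{LHGA25}. In practice each wheel is often turned by the shortest route modulo $\pi$, and its speed is scaled by the cosine of the remaining angle; see, for example, \cite{TLSP26}. These works do not determine the best pose accuracy for references with prescribed timing.

For driftless systems on Lie groups, transverse functions give practical tracking of arbitrary references \cite{MS03}, with inputs that grow as the tolerance shrinks. For a pivoted thruster, \cite{WW26} shows that exact tracking of all references is impossible, and obtains practical tracking without a limit on the pivot rate.

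Wheel slip is usually treated as a perturbation of rolling \cite{ACB95,WL08}, or through quasi-static dissipation models \cite{AM89,MB06}. Several ingredients used below are known. The wrenches that dry contacts can transmit are described by the limit surface \cite{GRP91}. Sliding in one direction reduces friction in the other, which is exploited in vibrational friction reduction \cite{SLWM02} and in automated drifting \cite{GGG20}. Changing one support at a time is the principle of creeping gaits \cite{MF68}, and the outer loop below is in the spirit of nested saturations \cite{T92}. To the author's knowledge, the load threshold and the matching accuracy bounds are new.

\subsection{Contributions}

Three margins $\kappa_0\le\kappa_1\le\kappa_2$, defined in \eqref{eq:margins}, compare the available friction with the external and inertial loads. The margin $\kappa_2$ refers to the full friction limit, $\kappa_1$ to the best fixed arrangement of omni wheels, and $\kappa_0$ to the best such arrangement when any one wheel may be removed. For the Coulomb model of Section~\ref{sec:model}, with steering limited only in rate, the contributions are as follows.
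\begin{itemize}
\item A threshold for omnidirectional behaviour is established. At any fixed steering rate $\Omega$, the optimal worst-case ultimate pose error tends to zero as the drive torque limit $\bar\tau$ grows if $\kappa_1>0$. It stays bounded away from zero if $\kappa_1<0$.
\item For large $\Omega$ and $\bar\tau$, the optimal error is found up to constant factors in two load ranges. It is of order $(\Omega\bar\tau)^{-2}$ if $\kappa_0>0$, and of order $\Omega^{-2}$ if $\kappa_1<0<\kappa_2$. In the first range, deliberate slip improves on every controller without slip by a factor of order at least $\bar\tau^{2}$. The slip speed needed is of order $\Omega^{-1}$, and this order cannot be lowered.
\item Global uniform ultimate boundedness of the pose error is proved for a complete cascade of outer loop, steering logic, PI motor loops and uncertain contacts. It holds for every reference of the class whenever $\kappa_2>0$ and the actuator limits and PI gains are large enough.
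\end{itemize}

Section~\ref{sec:model} gives the model and its properties. Section~\ref{sec:design} constructs the controllers and proves the upper bounds. Section~\ref{sec:limits} proves the lower bounds, states the resulting classification as Theorem~\ref{thm:main}, and applies it to the platform of \cite{CMSJ}. Section~\ref{sec:conclusion} concludes.

\section{Mathematical model and properties}\label{sec:model}

\subsection{Kinematics}

Consider a planar chassis with $N$ centred steered wheels. Their contact points have body coordinates $\bp_i\in\mathbb{R}^2$ relative to the centre of mass, and $\ell=\max_i\|\bp_i\|>0$. The pose is $\bq=[x\;\;y\;\;\ell\theta]\T$, with $\theta\in\mathbb{R}$. Let $\mathbf{R}(\theta)$ be the planar rotation, let $\perp$ denote rotation by $\pi/2$, and put
\begin{equation}
\bQ=\mathrm{diag}(\mathbf{R}(\theta),1),\quad \bxi=\bQ\T\dot\bq,\quad \bL_i=[\,\mathbf{I}_2\;\;\bp_i^\perp/\ell\,].
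\end{equation}
Then $\bL_i\bxi$ is the velocity of hub $i$ in the body frame, and $\|\bL_i\|\le\sqrt2$. Wheel $i$ has steering angle $\delta_i\in\mathbb{R}$ and rim speed $v_i$. With $\bn(\delta)=[\cos\delta\;\;\sin\delta]\T$, its rolling and slip velocities are
\begin{equation}
\bu_i=v_i\bn(\delta_i),\qquad \bs_i=\bL_i\bxi-\bu_i .
\end{equation}

\begin{assumption}\label{as:ref}
The reference $\bq_d$ has a Lipschitz derivative, and $\|\dot\bq_d\|\le V_d$, $\|\ddot\bq_d\|\le A_d$ for given $V_d,A_d>0$.
\end{assumption}

The pose error is $\be=\bq-\bq_d$.

\subsection{Dynamics}

As in \cite{CMSJ}, the inertial coupling between steering and yaw is neglected. The equations of motion are
\begin{align}
\bM\ddot\bq&=\bQ\Big(\sum_{i=1}^N\bL_i\T\bF_i-\bff\Big),\label{eq:body}\\
I_w\dot v_i&=\tau_{w,i}-d_{w,i},\qquad I_\delta\ddot\delta_i=\tau_{\delta,i}-d_{\delta,i}.\label{eq:act}
\end{align}
Here $\bM=\mathrm{diag}(m,m,I/\ell^2)$ commutes with $\bQ$ and has extreme eigenvalues $0<m_1\le m_2$. The contact forces $\bF_i$ and the load $\bff$ are expressed in the body frame. The drive inertia $I_w$ and torque $\tau_{w,i}$ are referred to the rim.

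\begin{assumption}\label{as:unc}
The uncertain signals are measurable. The contacts obey Coulomb's law
\begin{equation}\label{eq:coulomb}
\|\bF_i\|\le\hat\mu_i(t),\qquad \bF_i\T\bs_i=-\hat\mu_i(t)\|\bs_i\|,
\end{equation}
with $0<\mu_i\le\hat\mu_i(t)\le\bar\mu$. The load $\bff(t)$ lies in a nonempty compact set $\mathcal{F}\subset\mathbb{R}^3$, with $\bar f=\max_{\mathcal F}\|\bff\|$. Finally, $|d_{w,i}|\le d_0+d_1|v_i|$ and $|d_{\delta,i}|\le d_0+d_1|\dot\delta_i|$, where $d_0\ge\bar\mu$.
\end{assumption}

The force $\hat\mu_i$ is the friction coefficient times the normal load, so varying adhesion is covered. Gravity on a wall is part of $\bff$, and the contact reaction on a wheel is part of $d_{w,i}$.

A \emph{motion} is any solution of \eqref{eq:body}--\eqref{eq:coulomb} on $[0,\infty)$ with locally absolutely continuous velocities. Relations involving derivatives or forces hold almost everywhere. The set $\mathcal F$ and the constants introduced so far are called the \emph{data}. Units are fixed, and $c,C$ denote positive constants that depend only on the data and may change from line to line. For a motion, put
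\begin{equation}
E=\limsup_{t\to\infty}\|\be(t)\|,\qquad S=\limsup_{t\to\infty}\max_i\|\bs_i(t)\| .
\end{equation}

For $\by\in\mathbb{R}^3$ and $\bdl\in\mathbb{R}^N$, define the demand and the capacity
\begin{align}
\lambda(\by)&=\max_{\bff\in\mathcal F}\bff\T\by+A_d\|\bM\by\|,\\
H_{\bdl}(\by)&=\sum_{i=1}^N\mu_i\,|\bn(\delta_i)\T\bL_i\by| .
\end{align}
Let $H^{l}_{\bdl}$ be the same sum without the term $i=l$. The three margins are
\begin{equation}\label{eq:margins}
\begin{aligned}
\kappa_0&=\max_{\bdl}\ \min_{l}\ \min_{\|\by\|=1}\big(H^l_{\bdl}(\by)-\lambda(\by)\big),\\
\kappa_1&=\max_{\bdl}\ \min_{\|\by\|=1}\big(H_{\bdl}(\by)-\lambda(\by)\big),\\
\kappa_2&=\min_{\|\by\|=1}\ \max_{\bdl}\big(H_{\bdl}(\by)-\lambda(\by)\big).
\end{aligned}
\end{equation}
They satisfy $\kappa_0\le\kappa_1\le\kappa_2$. Note that $\max_{\bdl}H_{\bdl}(\by)=\sum_i\mu_i\|\bL_i\by\|$.

\begin{remark}
The function $\lambda$ is the support function of the wrenches $\bff+\bM\ba$, $\|\ba\|\le A_d$, that tracking may require. The function $H_{\bdl}$ is the support function of the wrenches of ideal omni wheels mounted at the angles $\bdl$, which transmit force only along their rolling directions. Thus $\kappa_1>0$ means that one omni-wheel robot can supply every required wrench with a margin. The weaker condition $\kappa_2>0$ means that these wrenches lie strictly inside the limit surface.
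\end{remark}

\begin{property}\label{pr:landau}
Let $a_1=(\sqrt2N\bar\mu+\bar f)/m_1+A_d$. Every motion satisfies $\|\ddot\bq\|\le a_1$, $\|\ddot\be\|\le a_1$ and $\limsup_{t\to\infty}\|\dot\be\|\le2\sqrt{a_1E}$.
\end{property}

\begin{IEEEproof}
The acceleration bounds follow from \eqref{eq:body} and \eqref{eq:coulomb}. The last bound is Landau's inequality. Indeed, Taylor's formula gives $\limsup\|\dot\be\|\le2E/\Delta+a_1\Delta/2$ for every $\Delta>0$, and one minimizes over $\Delta$.
\end{IEEEproof}

\begin{property}\label{pr:power}
If $\hat\mu_i=\mu_i$ for all $i$, then for any rim speeds
\begin{equation}
\frac{d}{dt}\Big(\frac12\dot\bq\T\bM\dot\bq\Big)\le H_{\bdl}(\bxi)-\bff\T\bxi .
\end{equation}
\end{property}

\begin{IEEEproof}
The left side equals $\sum_i\bF_i\T\bL_i\bxi-\bff\T\bxi$. Split $\bF_i\T\bL_i\bxi$ along $\bn(\delta_i)$ and $\bn(\delta_i)^\perp$. The first part is at most $\mu_i|\bn(\delta_i)\T\bL_i\bxi|$. The second is nonpositive, because $\bL_i\bxi$ and $\bs_i$ have the same lateral component, and $\bF_i$ is opposite to $\bs_i$ when $\bs_i\ne\mathbf 0$.
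\end{IEEEproof}

\begin{property}\label{pr:contact}
Let $\by\in\mathbb{R}^2$. Then
\begin{equation}\label{eq:rollineq}
\bF_i\T\by\le-\mu_i\|\by\|+2\bar\mu\|\bs_i-\by\| .
\end{equation}
Further, let $\bn$ be a unit vector, $U>0$, $0<\epsilon<1$ and $\bs^0=\by+U\operatorname{sgn}(\bn\T\by)\bn$, with $\operatorname{sgn}0=1$. If $\|\bs_i-\bs^0\|\le\epsilon U$, then
\begin{equation}\label{eq:spinineq}
\bF_i\T\by\le-\mu_i|\bn\T\by|+2\epsilon\bar\mu\|\by\| .
\end{equation}
\end{property}

\begin{IEEEproof}
By \eqref{eq:coulomb}, $\bF_i\T\by\le-\hat\mu_i\|\bs_i\|+\hat\mu_i\|\bs_i-\by\|$, and the triangle inequality gives \eqref{eq:rollineq}. Next, $\|\bs^0\|\ge U$ and
\[
\by\T\bs^0=\|\by\|^2+U|\bn\T\by|\ge|\bn\T\by|\,\|\bs^0\| .
\]
Moreover $\bs_i\ne\mathbf 0$, and the unit vectors of $\bs_i$ and $\bs^0$ differ by at most $2\|\bs_i-\bs^0\|/\|\bs^0\|\le2\epsilon$. Since $\bF_i=-\hat\mu_i\bs_i/\|\bs_i\|$, \eqref{eq:spinineq} follows.
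\end{IEEEproof}

Property~\ref{pr:power} shows that an ordinary wheel delivers no more power to the chassis than an omni wheel at the same angle. Inequality \eqref{eq:spinineq} is a near converse, since a wheel spun in the right sense opposes an error $\by$ almost as well as that omni wheel.

\section{Controller design based on Lyapunov analysis}\label{sec:design}

\subsection{Control problem formulation}

A motion is \emph{admissible} if $|\dot\delta_i|\le\Omega$ and $|\tau_{w,i}|\le\bar\tau$ for all $i$ and all sufficiently large $t$. A controller is admissible if it produces a motion for every reference, uncertainty and initial state, and all its motions are admissible. It need not be causal.

\begin{problem}
Under Assumptions~\ref{as:ref} and \ref{as:unc}, determine the order of
\begin{equation}
E^*(\Omega,\bar\tau)=\inf_{\text{admissible controllers}}\ \sup_{\text{motions}}E ,
\end{equation}
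and attain it by a causal controller with PI motor loops.
\end{problem}

Throughout this section, $\kappa$ is one of the margins \eqref{eq:margins} and is assumed positive. Put $\alpha=\kappa/(4m_2)$ and
\begin{equation}\label{eq:eps}
\epsilon=\min\Big\{\frac12,\ \frac{\kappa}{12N\bar\mu},\ \frac{\kappa}{16m_2(a_1+\alpha)}\Big\}.
\end{equation}

\subsubsection{Virtual kinematic controller}

Choose $b\in(0,V_d]$, put $k=\alpha/(2b)$, and let $\operatorname{sat}_b$ be the projection onto the ball of radius $b$. The velocity command is $\bm\nu=\dot\bq_d-\bsg$, where
\begin{equation}\label{eq:outer}
\dot\bsg=k\big(\operatorname{sat}_b(k\be-\bsg)-\bsg\big),\qquad\bsg(0)=\mathbf 0 .
\end{equation}
Hence $\|\bsg\|\le b$ and $\|\dot\bsg\|\le\alpha$. Define the velocity error, the hub commands and the hub errors by
\begin{equation}
\bz=\dot\bq-\bm\nu,\quad\bw_i=\bL_i\bQ\T\bm\nu,\quad\bz_i=\bL_i\bQ\T\bz .
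\end{equation}
Then $\|\bw_i\|\le3V_d$ and $\bs_i=\bz_i+\bw_i-\bu_i$.

\subsubsection{Wheel commands}

The commands $\delta_i^c$ and $v_i^c$ start from $\delta_i(0)$ and $0$. Their parameters are a sampling period $h$, a slew rate $W$, and a spin speed $U\in[0,4V_d/\epsilon]$. A superscript $j$ denotes a value at $t_j=jh$, and $\bn_i^j=\bn(\delta_i^c(t_j))$.

At $t_j$, a schedule gives each wheel a target angle and a spin $U_i^j\in\{0,U\}$. The schedules are specified in Section~\ref{sec:schedules}. On $[t_j,t_{j+1}]$, the command $\delta_i^c$ moves at rate $\Omega/2$ towards a nearest angle congruent to the target modulo $\pi$. The command $v_i^c$ moves at rate $W$ towards
\begin{equation}\label{eq:vbar}
\bar v_i^j=(\bn_i^j)\T\bw_i^j-U_i^j\operatorname{sgn}\big((\bn_i^j)\T\bz_i^j\big).
\end{equation}
Each command stops on arrival. Thus $|\bar v_i^j|$ and $|v_i^c|$ are at most $B=3V_d+4V_d/\epsilon$. Put $\bu_i^c=v_i^c\bn(\delta_i^c)$.

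\subsubsection{Dynamic controller}

Each motor has its own PI loop. For $(\chi,\chi^c)=(v_i,v_i^c)$ or $(\dot\delta_i,\dot\delta_i^c)$, the torque is
\begin{equation}\label{eq:pi}
\tau=-K(\chi-\chi^c+k_I\eta),\quad\dot\eta=\chi-\chi^c,\quad\eta(0)=0,
\end{equation}
where $k_I>0$ is arbitrary and fixed. For a steering motor, $\eta=\delta_i-\delta_i^c$.

Between samples, the closed loop is a differential inclusion of linear growth, and the friction law is upper semicontinuous with convex values. Motions therefore exist for all time. The estimates below hold for every motion, so uniqueness is not needed.

\subsection{Stability analysis}

A statement holds \emph{eventually} if it holds after a time that depends only on the data, the controller parameters, and a bound on the initial values of $\be,\dot\bq,v_i,\dot\delta_i$. An eventual bound that is independent of the initial state is thus a global uniform ultimate bound.

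\subsubsection{Motor loops and a coarse velocity bound}

\begin{property}\label{pr:servo}
Given $\Omega,W,\rho>0$, for all sufficiently large $K$ one has eventually $\|\bu_i-\bu_i^c\|\le\rho$ and
\begin{equation}\label{eq:limits}
|\dot\delta_i|\le\Omega,\qquad|\tau_{w,i}|\le2(I_wW+d_0+2d_1B).
\end{equation}
If the motors start at rest, \eqref{eq:limits} holds for all $t\ge0$.
\end{property}

\begin{IEEEproof}
Let $I_*$ and $d$ be the inertia and disturbance of one motor. Put $P(s)=I_*s^2+Ks+Kk_I$ and $G(s)=K(s+k_I)/P(s)$. Up to exponentially decaying free responses, which vanish for a start from rest,
\begin{align*}
\chi&=G\chi^c-\frac sPd,&\eta&=-\frac{I_*s}{P}\chi^c-\frac1Pd,\\
\tau&=G(I_*\dot\chi^c+d),&\chi-\chi^c&=-\frac sP(I_*\dot\chi^c+d).
\end{align*}
The second line is used only for the drives, where $|\dot\chi^c|\le W$.

For $K>4I_*k_I$, the roots $-p_1,-p_2$ of $P$ are real and negative, with $p_2\ge K/(2I_*)$ and $p_1\le2k_I$. The impulse responses of $1/P$ and $s/P$ therefore have $L^1$ norms at most $1/(Kk_I)$ and $2/(I_*p_2)\le4/K$. Since $G=p_2/(s+p_2)+I_*p_1s/P$, that of $G$ has norm at most $1+8I_*k_I/K$.

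The loop closed through $|d|\le d_0+d_1|\chi|$ has an exponentially decaying kernel of mass at most $4d_1/K$, which is below $1/2$ for large $K$. Hence $|\chi|$ exceeds the bound on $|\chi^c|$, namely $\Omega/2$ or $B$, by at most $O(1/K)$ plus an exponentially decaying term that vanishes for a start from rest. This gives $|\dot\delta_i|\le\Omega$ and $|v_i|\le2B$. The other identities then give the torque bound and
\[
\|\bu_i-\bu_i^c\|\le|v_i-v_i^c|+B|\delta_i-\delta_i^c|=O(1/K).
\]
\end{IEEEproof}

Consider the Lyapunov function candidate $V=\frac12\bz\T\bM\bz$. By \eqref{eq:body} and $m_2\|\dot\bsg\|\le\kappa/4$,
\begin{equation}\label{eq:Vdot}
\dot V\le\sum_{i=1}^N\bF_i\T\bz_i+\lambda(-\bQ\T\bz)+\frac\kappa4\|\bz\| .
\end{equation}

\begin{property}\label{pr:coarse}
There is $a>0$, depending only on the data, such that for $\rho\le V_d$ and any schedule, eventually $\|\dot\bw_i\|\le a$ and $\|\dot\bz_i\|\le a$.
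\end{property}

\begin{IEEEproof}
Eventually $\|\bs_i-\bz_i\|=\|\bw_i-\bu_i\|\le4V_d+B$. Insert \eqref{eq:rollineq} into \eqref{eq:Vdot} and use $\kappa\le\kappa_2$ to obtain
\[
\dot V\le-\tfrac34\kappa\|\bz\|+2N\bar\mu(4V_d+B).
\]
Hence eventually $\|\bz\|\le C$ and $|\dot\theta|\le C$. The claim follows from
\begin{align*}
\|\dot\bw_i\|&\le\sqrt2\,(A_d+\alpha+2V_d|\dot\theta|),\\
\|\dot\bz_i\|&\le\sqrt2\,(a_1+\alpha+\|\bz\||\dot\theta|).
\end{align*}
\end{IEEEproof}

\subsubsection{Ultimate boundedness of the complete cascade}

From now on, $h\le V_d/a$ and $K$ is chosen by Property~\ref{pr:servo} with $\rho=ah$. Only times after the bounds of Properties~\ref{pr:servo} and \ref{pr:coarse} have taken effect are considered. Let $\psi_i^j$ be the angle through which $\delta_i^c$ turns on $[t_j,t_{j+1}]$. By \eqref{eq:vbar},
\begin{equation}\label{eq:jump}
|\bar v_i^{j+1}-\bar v_i^j|\le2U+ah+\|\bw_i^j\|\psi_i^j .
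\end{equation}

On this interval, wheel $i$ is called \emph{rolling} if $U_i^j=0$, its target is the direction of $\bw_i^j$, and $\bw_i^{j-1}$ is a multiple of $\bn_i^j$. The direction of a zero vector is taken to be the current commanded angle. For a rolling wheel, $\bw_i^j$ is within $ah$ of the line spanned by $\bn_i^j$. Since $\psi\le\frac\pi2\sin\psi$ on $[0,\pi/2]$, it follows that
\begin{equation}\label{eq:rolling}
\|\bw_i^j-\bar v_i^j\bn_i^j\|\le ah,\qquad\|\bw_i^j\|\psi_i^j\le\tfrac\pi2ah .
\end{equation}
The wheel is called \emph{spinning} if $U_i^j=U$ and
\begin{equation}\label{eq:spinning}
\|\bw_i^j\|+|\bar v_i^j|\psi_i^j+3ah\le\epsilon U .
\end{equation}

\begin{proposition}[Accuracy of the cascade]\label{prop:cascade}
There are $C_z,h_0>0$, depending only on the data, with the following property. Let $h\le h_0$ and $b=2C_zh$. Suppose that eventually, on each sampling interval,
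\begin{itemize}
\item[(i)] every wheel is rolling or spinning;
\item[(ii)] $|\bar v_i^{j+1}-\bar v_i^j|\le\epsilon Wh$ for every $i$;
\item[(iii)] for every $\by\in\mathbb{R}^3$,
\[
\sum_{\text{rolling}}\!\mu_i\|\bL_i\by\|+\!\sum_{\text{spinning}}\!\mu_i|(\bn_i^j)\T\bL_i\by|\ge\lambda(\by)+\kappa\|\by\| .
\]
\end{itemize}
Then eventually
\begin{equation}\label{eq:cascade}
\|\be\|\le Ch^2,\qquad\|\bs_i\|\le Ch+2U+\epsilon Wh .
\end{equation}
\end{proposition}

\begin{IEEEproof}
The gap $g_j=|v_i^c(t_j)-\bar v_i^j|$ is at most $2B$. By (ii), it satisfies $g_{j+1}\le\max\{g_j-Wh,0\}+\epsilon Wh$. Thus eventually $g_j\le\epsilon Wh$, and $v_i^c=\bar v_i^j$ on the \emph{hold phase} $[t_j+\epsilon h,t_{j+1}]$. On that phase,
\begin{equation}\label{eq:hold}
\|\bu_i-\bar v_i^j\bn_i^j\|\le|\bar v_i^j|\psi_i^j+ah .
\end{equation}

For a rolling wheel, \eqref{eq:rolling} and \eqref{eq:hold} give $\|\bs_i-\bz_i\|\le(3+\pi/2)ah\le5ah$. By \eqref{eq:rollineq},
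\[
\bF_i\T\bz_i\le-\mu_i\|\bz_i\|+10\bar\mu ah .
\]
For a spinning wheel, let $\bs^0$ be as in Property~\ref{pr:contact}, with $\by=\bz_i^j$ and $\bn=\bn_i^j$. Then
\begin{align*}
\bs_i-\bs^0={}&(\bz_i-\bz_i^j)+(\bw_i-\bw_i^j)\\
&+\big(\mathbf I_2-\bn_i^j(\bn_i^j)\T\big)\bw_i^j+(\bar v_i^j\bn_i^j-\bu_i).
\end{align*}
By \eqref{eq:spinning} and \eqref{eq:hold}, this has norm at most $\epsilon U$. Apply \eqref{eq:spinineq} and then use $\|\bz_i-\bz_i^j\|\le ah$ to obtain
\[
\bF_i\T\bz_i\le-\mu_i|(\bn_i^j)\T\bz_i|+2\sqrt2\,\epsilon\bar\mu\|\bz\|+3\bar\mu ah .
\]
Insert both estimates into \eqref{eq:Vdot}, and use (iii) with $\by=-\bQ\T\bz$. Since $2\sqrt2N\epsilon\bar\mu\le\kappa/4$, on the hold phase
\begin{equation}
\dot V\le-\tfrac12\kappa\|\bz\|+10N\bar\mu ah .
\end{equation}

Put $z_h=40N\bar\mu ah/\kappa$, $a_2=a_1+\alpha$ and $\zeta=\sqrt{2V/m_2}\le\|\bz\|$. At all times $|\dot\zeta|\le a_2$. On the hold phase, $\dot\zeta\le-\kappa/(4m_2)$ whenever $\zeta\ge z_h$. If $\zeta(t_j)\ge z_h+a_2h$, then $\zeta\ge z_h$ on the whole interval, and \eqref{eq:eps} gives
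\[
\zeta(t_{j+1})-\zeta(t_j)\le\epsilon a_2h-\frac{(1-\epsilon)\kappa h}{4m_2}\le-\frac{\kappa h}{16m_2}.
\]
Otherwise $\zeta(t_{j+1})\le z_h+2a_2h$. Hence eventually $\zeta\le z_h+3a_2h$, and so $\|\bz\|\le C_zh$ with
\[
C_z=\sqrt{m_2/m_1}\,\big(40N\bar\mu a/\kappa+3a_2\big).
\]
This constant does not depend on $b$. Take $h_0=\min\{V_d/(3a),V_d/(2C_z)\}$, so that $b=2C_zh$ is allowed.

By \eqref{eq:outer} and $\dot\be=\bz-\bsg$, the vector $\mathbf g=k\be-\bsg$ satisfies $\dot{\mathbf g}=k(\bz-\operatorname{sat}_b\mathbf g)$. Once $\|\bz\|\le b/2$, its norm decreases at rate at least $kb/2$ as long as it exceeds $b$. Thus eventually $\|\mathbf g\|\le b$ and $\|\be\|\le2b/k=4b^2/\alpha\le Ch^2$.

Finally, the estimates on $\bs_i-\bz_i$ and $\bs_i-\bs^0$ give $\|\bs_i\|\le Ch+2U$ on the hold phase. Before the hold phase, the right side of \eqref{eq:hold} increases by at most $g_j\le\epsilon Wh$.
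\end{IEEEproof}

\subsubsection{Three schedules}\label{sec:schedules}

When $\kappa$ is $\kappa_0$ or $\kappa_1$, let $\bdl^*$ attain the corresponding maximum in \eqref{eq:margins}.

\emph{Rolling schedule} ($\kappa=\kappa_2$). Every target is the direction of $\bw_i^j$. The parameters are $U=0$, $h=\pi/\Omega$ and $W=3a/\epsilon$. This is a sampled form of the shortest-turn rule with cosine scaling.

\emph{Parked schedule} ($\kappa=\kappa_1$). Every target is $\delta_i^*$ and every spin is $U=4V_d/\epsilon$. The period $h$ is free, and $W=2B/(\epsilon h)$.

\emph{Gait schedule} ($\kappa=\kappa_0$). For an integer $J\ge20/\epsilon$, put
\begin{equation}
\begin{gathered}
T=2\pi/\Omega,\qquad h=T/J,\qquad R=(N+1)aT,\\
U=3R/\epsilon,\qquad W=3U/(\epsilon h).
\end{gathered}
\end{equation}
Time is divided into slots of length $T$, which the wheels own in cyclic order. At the start of its own slot, wheel $i$ is labelled \emph{fast} if $\|\bw_i\|\ge R$ and \emph{slow} otherwise. It keeps this label for $N$ slots, and all initial labels are slow. A slow wheel has target $\delta_i^*$ and spin $U$. A fast wheel has the direction of $\bw_i^j$ as its target. Its spin is $U$ during the first slot after a change from slow to fast, and zero otherwise.

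\begin{proposition}[Achievable accuracy]\label{prop:upper}
There are $\Omega_0,\tau_0$, depending only on the data, such that for $\tau_0\le\bar\tau<\infty$ the parameters can be chosen to make the controller admissible, with the following eventual bounds.
\begin{itemize}
\item[(a)] If $\kappa_2>0$ and $\Omega\ge\Omega_0$, the rolling schedule gives $\|\be\|\le C\Omega^{-2}$ and $\|\bs_i\|\le C/\Omega$.
\item[(b)] If $\kappa_1>0$ and $\Omega>0$, the parked schedule gives $\|\be\|\le C\bar\tau^{-2}$.
\item[(c)] If $\kappa_0>0$ and $\Omega\ge\Omega_0$, the gait schedule gives $\|\be\|\le C(\Omega\bar\tau)^{-2}$ and $\|\bs_i\|\le C/\Omega$. A wheel is spun only while $\|\bw_i\|\le C/\Omega$.
\end{itemize}
If the motors start at rest, both actuator limits hold for all $t\ge0$.
\end{proposition}

\begin{IEEEproof}
In each case, conditions (i)--(iii) of Proposition~\ref{prop:cascade} are checked. The actuator limits follow from \eqref{eq:limits}.

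(a) For large $\Omega$, $h\le h_0$. The steering command can turn by $\Omega h/2=\pi/2$ in one period, so it reaches every target. Hence all wheels are rolling. Condition (ii) follows from \eqref{eq:jump} and \eqref{eq:rolling}, since $(1+\pi/2)ah\le3ah$. Condition (iii) is the definition of $\kappa_2$. The slew rate $W$ depends only on the data, so the torque limit holds for large $\tau_0$.

(b) After the initial turn, $\bn_i^j=\pm\bn(\delta_i^*)$ and $\psi_i^j=0$. For $h\le h_0$, the left side of \eqref{eq:spinning} is at most $4V_d=\epsilon U$, so all wheels are spinning. Condition (ii) holds because $|\bar v_i^j|\le B$, and (iii) is the definition of $\kappa_1$. The torque bound in \eqref{eq:limits} is at most $C/h$. Take $h=C/\bar\tau$, which is at most $h_0$ for large $\tau_0$.

(c) For large $\Omega$, $h\le h_0$ and $R\le V_d$, so $U$ is in its allowed range. Consider times at least two full rounds of slots after Property~\ref{pr:coarse} has taken effect.

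While a wheel is fast, $\|\bw_i\|\ge R-NaT=aT$. The direction of $\bw_i$ therefore turns at rate at most $1/T\le\Omega/4$. The distance $\Delta_j\le\pi/2$, modulo $\pi$, from $\delta_i^c(t_j)$ to its target satisfies
\[
\Delta_{j+1}\le\max\{\Delta_j-\Omega h/4,\ \Omega h/4\}.
\]
Since $J\Omega h/4=\pi/2$, one has $\Delta_j\le\Omega h/4$ from the last interval of the first fast slot onwards. From then on every target is reached. Thus a wheel with zero spin is rolling.

A wheel with spin $U$ had $\|\bw_i\|<R$ at most $N+1$ slots earlier. Hence $\|\bw_i\|\le2R$ and $|\bar v_i^j|\le2U$. Also $\psi_i^j\le\pi/J$ and $ah\le R/80$. The left side of \eqref{eq:spinning} is therefore at most
\[
2R+\frac{6\pi R}{\epsilon J}+\frac{3R}{80}\le3R=\epsilon U .
\]
This proves (i). For both kinds of wheel, $ah+\|\bw_i^j\|\psi_i^j\le U$, so \eqref{eq:jump} gives (ii).

A slow wheel reaches $\delta_i^*$ modulo $\pi$ within time $\pi/\Omega<T$. Consequently, every wheel except the owner of the current slot is either rolling or parked at $\delta_i^*$. Each of them contributes at least $\mu_i|\bn(\delta_i^*)\T\bL_i\by|$ to the sum in (iii), and the owner contributes a nonnegative amount. Thus (iii) follows from the definition of $\kappa_0$.

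Finally, $W=9(N+1)aJ/\epsilon^2$, so the torque bound is at most $CJ$. Take $J=\lfloor\bar\tau/C\rfloor$, which is at least $20/\epsilon$ for large $\tau_0$. Then $h\le C/(\Omega\bar\tau)$ and $\epsilon Wh=3U\le C/\Omega$, and \eqref{eq:cascade} gives the claim.
\end{IEEEproof}

\section{Fundamental limits and application}\label{sec:limits}

\subsection{Lower bounds}

In this subsection $\hat\mu_i=\mu_i$, and $\Omega_0\ge1$ is a sufficiently large constant depending only on the data. Each proof fixes a reference and a load in advance, and then bounds every admissible motion. The bounds therefore also apply to controllers that know both signals for all time.

\begin{proposition}[Heavy loads]\label{prop:heavy}
If $\kappa_1<0$ and $\Omega\ge\Omega_0$, there are a periodic reference and a periodic load for which every admissible motion has $E\ge c\,\Omega^{-2}$. If $\kappa_2<0$, there are a periodic reference and a constant load for which every motion has $E\ge c$. Neither bound uses the torque limit.
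\end{proposition}

\begin{IEEEproof}
The first reference visits a fine set of velocity directions before the steering can change appreciably. One of these directions requires more power than Property~\ref{pr:power} allows.

Put $\kappa=-\kappa_1$. For each $\bdl$, some unit vector $\by$ has $\lambda(\by)-H_{\bdl}(\by)\ge\kappa$. Take a sufficiently fine finite net $\{\by_l\}$ on the unit sphere. Choose $\bff_l\in\mathcal F$ and $\ba_l$ with $\|\ba_l\|=A_d$ and $(\bff_l+\bM\ba_l)\T\by_l=\lambda(\by_l)$. By uniform continuity, there is $\beta\in(0,1/4]$ such that every $\bdl$ has an index $l$ with
\begin{equation}\label{eq:deficit}
(\bff_l+\bM\ba_l)\T\by-H_{\bdl'}(\by)\ge\kappa/2
\end{equation}
whenever $\|\by-\by_l\|\le3\beta$ and $\max_i|\delta_i'-\delta_i|\le\beta$.

Construct an $A_d$-Lipschitz curve $\bm\phi$ that starts and ends at $\mathbf 0$ and contains, for each $l$, a window of the form $s\mapsto\by_l+s\ba_l$, $0\le s\le\beta/A_d$. Follow it by its negative and extend it periodically. It then has zero mean and a period $T_0$ that depends only on the data. Put
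\[
r=\frac{\beta}{T_0\Omega},\qquad\dot\bq_d(t)=r\bm\phi(t/r),\qquad\bq_d(0)=\mathbf 0 .
\]
For large $\Omega$, Assumption~\ref{as:ref} holds and $\|\bq_d\|\le Cr^2$. Let $\bff=\bff_l$ on the $l$th window of each period, and let $\bff$ be a fixed element of $\mathcal F$ elsewhere.

Choose $\gamma\in(0,\beta]$ so small that
\begin{equation}\label{eq:gamma}
\frac{\beta}{A_d}\Big(\frac\kappa2-2m_2A_d\gamma\Big)>4m_2\gamma .
\end{equation}
Suppose that $E<\gamma^2r^2/(4a_1)$. For large $t$, Property~\ref{pr:landau} gives $\|\dot\be\|\le\gamma r$. Also $|\theta|\le Cr^2\le\gamma/2$ if $\Omega_0$ is large. On every late window it follows that $\|\dot\bq\|,\|\dot\bq_d\|\le2r$ and
\[
\|\bxi-\dot\bq_d\|\le2\gamma r,\qquad\|\bxi/r-\by_l\|\le3\beta .
\]

Fix a late period, and let $l$ be the index associated with the steering angles at its start. During this period the angles change by at most $\Omega rT_0=\beta$. Put $D=\frac12(\dot\bq\T\bM\dot\bq-\dot\bq_d\T\bM\dot\bq_d)$. On the $l$th window, Property~\ref{pr:power} and \eqref{eq:deficit} give
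\[
\dot D\le(\bM\ba_l)\T(\bxi-\dot\bq_d)-\frac{\kappa r}2\le-r\Big(\frac\kappa2-2m_2A_d\gamma\Big).
\]
The window lasts $r\beta/A_d$, and $|D|\le2m_2\gamma r^2$ at both of its ends. This contradicts \eqref{eq:gamma}. Hence $E\ge\gamma^2r^2/(4a_1)=c\,\Omega^{-2}$.

For the second statement, put $\kappa=-\kappa_2$. Choose a unit vector $\by$, a load $\bff\in\mathcal F$ and $\ba$ with $\|\ba\|=A_d$ such that
\[
(\bff+\bM\ba)\T\by=\sum_i\mu_i\|\bL_i\by\|+\kappa .
\]
With this constant load, \eqref{eq:body} gives $\by\T\bQ\T\bM\ddot\bq\le\by\T\bM\ba-\kappa$. Put $\theta_0=\kappa/(4m_2a_1)$. Take a periodic reference whose acceleration alternates between $\ba$ and $-\ba$ on intervals of length $\Delta$. Fix $\Delta$ so small that $\|\dot\bq_d\|\le V_d$ and $|\theta_d|\le\theta_0$.

If $E<\ell\theta_0$, then $|\theta|\le2\theta_0$ for large $t$. Therefore $\by\T\bM\ddot\be\le-\kappa/2$ on every late interval with $\ddot\bq_d=\ba$. The second difference with step $\Delta/2$ on such an interval gives $4m_2E\ge\kappa\Delta^2/8$. In either case $E\ge c$.
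\end{IEEEproof}

\begin{proposition}[Limited drive torque]\label{prop:torque}
For any data, $\Omega\ge\Omega_0$ and $1\le\bar\tau<\infty$, there are a reference and a constant load for which every admissible motion has $E\ge c\,(\Omega\bar\tau)^{-2}$.
\end{proposition}

\begin{IEEEproof}
A small circle forces all wheels to slide at the same time. The contact forces then cannot turn fast enough to reproduce a superposed ripple.

Put $\omega_1=16N\Omega$, $r=A_d/(2\omega_1)$ and $\omega_2=\Lambda\Omega\bar\tau$. The constant $\Lambda\ge16N$ will be chosen large, depending only on the data. Let $\bp_s$ satisfy $\dot\bp_s=r\bn(\omega_1t)$. The reference has $\theta_d=0$ and position
\[
\bp_d(t)=\bp_s(t)+\frac{A_d}{2\omega_2^2}\cos(\omega_2t)\,[1\;\;0]\T .
\]
It satisfies Assumption~\ref{as:ref} for large $\Omega$. Fix any constant load in $\mathcal F$, and suppose that $E<A_d/(4\omega_2^2)$. By Property~\ref{pr:landau}, for large $t$ and large $\Lambda$,
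\begin{equation}\label{eq:close}
\|\bL_i\bxi-\dot\bp_s\|\le\frac{A_d}{2\omega_2}+r|\theta|+\sqrt2\|\dot\be\|\le\frac r{4N}.
\end{equation}

Put $\beta=\pi/(8N)$ and fix a late time. Some direction is at distance at least $4\beta$, modulo $\pi$, from all $N$ steering angles at that time. The angle $\omega_1t$ reaches this direction modulo $\pi$ within time $\pi/\omega_1$. Let $\mathcal I$ be the interval of length $\beta/\omega_1$ that starts at that moment. Up to the end of $\mathcal I$, the steering angles change by at most $2\pi\Omega/\omega_1=\beta$. On $\mathcal I$, the lateral component of $\dot\bp_s$ at every wheel is thus at least $r\sin2\beta\ge r/(2N)$ in magnitude. By \eqref{eq:close},
\[
\|\bs_i\|\ge\frac r{4N}=\frac c\Omega\quad\text{on }\mathcal I,\text{ for all }i .
\]

Consequently $\bF_i=-\mu_i\bs_i/\|\bs_i\|$ on $\mathcal I$. There one also has $\|\dot\bxi\|\le C$ and $|v_i|\le\|\bs_i\|+2r\le C\|\bs_i\|$. By \eqref{eq:act},
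\[
\|\dot\bs_i\|\le C+|\dot v_i|+\Omega|v_i|\le C(\bar\tau+\Omega\|\bs_i\|).
\]
Hence $\|\dot\bF_i\|\le\mu_i\|\dot\bs_i\|/\|\bs_i\|\le C\Omega\bar\tau$. Let $x_s$ be the first component of $\bp_s$. By \eqref{eq:body}, the third derivative of $x-x_s$ is bounded on $\mathcal I$ by $C\Omega\bar\tau$, with $C$ independent of $\Lambda$.

For large $\Lambda$, $\mathcal I$ contains four consecutive multiples of $\pi/\omega_2$. The function $x-x_s$ is the sum of the ripple and the first component of $\be$. Its third difference at these four points therefore gives
\[
\frac{4A_d}{\omega_2^2}-\frac{2A_d}{\omega_2^2}\le C\Omega\bar\tau\Big(\frac\pi{\omega_2}\Big)^3=\frac{C\pi^3}{\Lambda\omega_2^2}.
\]
This is false for large $\Lambda$. Hence $E\ge A_d/(4\omega_2^2)$.
\end{IEEEproof}

\begin{proposition}[Necessity of slip]\label{prop:slip}
For $\Omega\ge\Omega_0$, there is a circular reference for which every admissible motion satisfies
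\begin{equation}\label{eq:tradeoff}
S+2\sqrt{2a_1E}\ \ge\ \frac{A_d}{2\Omega}.
\end{equation}
\end{proposition}

\begin{IEEEproof}
Let $\theta_d=0$, and let the translational velocity of the reference be $\frac{A_d}{2\Omega}\bn(2\Omega t)$. One may assume $E<\infty$, so that $\theta$ is bounded. The continuous function $2\Omega t-\theta-\delta_1$ then tends to infinity, and it equals $\pi/2$ modulo $\pi$ at arbitrarily late times. At these times the lateral component of $\bs_1$ has magnitude at least $A_d/(2\Omega)-\sqrt2\|\dot\be\|$. Property~\ref{pr:landau} completes the proof.
\end{IEEEproof}

\subsection{Classification of the attainable accuracy}

\begin{theorem}\label{thm:main}
Consider the robot \eqref{eq:body}, \eqref{eq:act} under Assumptions~\ref{as:ref} and \ref{as:unc}. If $\kappa_1\ne0$, then for every $\Omega>0$
\begin{equation}\label{eq:iff}
\lim_{\bar\tau\to\infty}E^*(\Omega,\bar\tau)=0\quad\Longleftrightarrow\quad\kappa_1>0 .
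\end{equation}
Moreover, there are $c,C,\Omega_0,\tau_0>0$, depending only on the data, such that for $\Omega\ge\Omega_0$ and $\tau_0\le\bar\tau<\infty$,
\begin{equation*}
\begin{array}{ll}
c(\Omega\bar\tau)^{-2}\le E^*\le C(\Omega\bar\tau)^{-2}&\text{if }\kappa_0>0,\\[2pt]
c(\Omega\bar\tau)^{-2}\le E^*\le C\min\{\Omega^{-2},\bar\tau^{-2}\}&\text{if }\kappa_1>0,\\[2pt]
c\,\Omega^{-2}\le E^*\le C\Omega^{-2}&\text{if }\kappa_1<0<\kappa_2,\\[2pt]
c\le E^*&\text{if }\kappa_2<0 .
\end{array}
\end{equation*}
The upper bounds are global uniform ultimate bounds for the causal controller \eqref{eq:outer}--\eqref{eq:pi}, with a schedule from Section~\ref{sec:schedules} and sufficiently large $K$.
\end{theorem}

\begin{IEEEproof}
The upper bounds follow from Proposition~\ref{prop:upper} and $\kappa_1\le\kappa_2$. The lower bounds follow from Propositions~\ref{prop:heavy} and \ref{prop:torque}. If $\kappa_1>0$, Proposition~\ref{prop:upper}(b) gives the limit in \eqref{eq:iff} for every $\Omega$. If $\kappa_1<0$, Proposition~\ref{prop:heavy}, applied with the rate $\max\{\Omega,\Omega_0\}$, gives a positive lower bound that is independent of $\bar\tau$.
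\end{IEEEproof}

\begin{remark}
By \eqref{eq:tradeoff}, a controller that avoids slip has worst-case error at least $A_d^2/(32a_1\Omega^2)$, however strong the drives are. A controller whose worst-case error is below a quarter of this value must have $S\ge A_d/(4\Omega)$ on some reference. For $\kappa_0>0$ and large $\Omega,\bar\tau$, the gait schedule therefore has the optimal order of error, together with the least order of slip that this error permits.
\end{remark}

\begin{remark}
The theorem does not decide \eqref{eq:iff} when $\kappa_1=0$, and it gives no upper bound when $\kappa_2=0$. For $\kappa_0\le0<\kappa_1$, it gives the order in $\bar\tau$ at fixed $\Omega$, but not the joint order. The load in the first part of Proposition~\ref{prop:heavy} switches within $\mathcal F$, so a load known to be constant should be described by a singleton when that bound is used.
\end{remark}

\subsection{Application to the four-wheel platform}

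The robot of \cite{CMSJ} has four wheels at the corners of a square, with $m=3.5$~kg and $I/\ell^2\approx1.44$~kg, so $I/\ell^2<m/2$. Let $\mu_i=\mu$. Let $\mathcal F$ consist of all forces of magnitude at most $\bar f$ through the centre of mass. This covers a floor, with $\bar f=0$, and gravity on a wall at any orientation. Define the fraction of friction in use by
\[
\varrho=\frac{\bar f+mA_d}{4\mu}.
\]
Choose the body axes along the diagonals, and put $\|\by\|_*=(y_1^2+y_2^2+y_3^2/4)^{1/2}\le\|\by\|$. Then $\lambda(\by)\le4\mu\varrho\|\by\|_*$, with equality when $y_3=0$.

With the wheels tangent to the circle through the contacts, the four terms of $H_{\bdl}/\mu$ are $|y_3\pm y_1|$ and $|y_3\pm y_2|$. Their sum is
\[
2\max\{|y_1|,|y_3|\}+2\max\{|y_2|,|y_3|\}\ge2\|\by\| .
\]
Any three of them sum, up to symmetry, to
\[
2\max\{|y_1|,|y_3|\}+|y_3+y_2|\ge\|\by\| .
\]
On the other hand, for any $\bdl$, the mean of $H_{\bdl}$ over the unit vectors with $y_3=0$ is $8\mu/\pi$.

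Finally, reflect each $\bL_i\by$, if necessary, so that all four lie on one side of a line containing $\mathbf 0$ and $(y_1,y_2)$. Their sum has a component of size $4(y_1^2+y_2^2)^{1/2}$ along this line, and one of size at least $2|y_3|$ across it. Hence $\sum_i\|\bL_i\by\|\ge4\|\by\|_*$, with equality when $y_3=0$. These estimates give Table~\ref{tab:square}, so each of the four lines of Theorem~\ref{thm:main} applies to this platform in some range of loads.

\begin{table}[!t]
\caption{Load ranges for the square platform, for large $\Omega$ and $\bar\tau$.}\label{tab:square}
\centering
\begin{tabular}{l l l}
\hline
\textbf{Friction in use}&\textbf{Margins}&\textbf{Optimal error}\\
\hline
$\varrho<1/4$&$\kappa_0>0$&order $(\Omega\bar\tau)^{-2}$\\
$\varrho<1/2$&$\kappa_1>0$&order $\bar\tau^{-2}$ at fixed $\Omega$\\
$2/\pi<\varrho<1$&$\kappa_1<0<\kappa_2$&order $\Omega^{-2}$\\
$\varrho>1$&$\kappa_2<0$&bounded away from zero\\
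\hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conclusion}

Under isotropic Coulomb contact, and apart from the borderline case $\kappa_1=0$, a robot with rate-limited steering and sufficiently strong drives can track all references of the class to any accuracy exactly when some fixed omni-wheel arrangement could carry the loads. For the square platform considered above, this threshold lies between $50\%$ and $64\%$ of the friction limit. For large actuator limits, the optimal error is of order $(\Omega\bar\tau)^{-2}$ when any one wheel can be spared, and of order $\Omega^{-2}$ between the threshold and the friction limit. Both orders are attained globally with independent PI motor loops. The analysis assumes exact measurements, rigid contact, and steering that is limited only in rate. Removing these assumptions and testing the gait schedule on hardware remain open.

\begin{thebibliography}{99}

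\bibitem{CMSJ} B.~\'Caran, V.~Mili\'c, M.~\v{S}vaco, and B.~Jerbi\'c, ``Lyapunov-based PI-like control for robust trajectory tracking of a four-wheel independently driven and steered robot: Design and experimental validation,'' arXiv:2602.15424, 2026.

\bibitem{TAM96} B.~Thuilot, B.~d'Andr\'ea-Novel, and A.~Micaelli, ``Modeling and feedback control of mobile robots equipped with several steering wheels,'' \emph{IEEE Trans. Robot. Autom.}, vol.~12, no.~3, 1996.

\bibitem{OAGM13} R.~Oftadeh, M.~M. Aref, R.~Ghabcheloo, and J.~Mattila, ``Bounded-velocity motion control of four wheel steered mobile robots,'' in \emph{Proc. IEEE/ASME Int. Conf. Adv. Intell. Mechatronics}, 2013.

\bibitem{SCFP17} M.~Sorour, A.~Cherubini, P.~Fraisse, and R.~Passama, ``Motion discontinuity-robust controller for steerable mobile robots,'' \emph{IEEE Robot. Autom. Lett.}, vol.~2, no.~2, 2017.

\bibitem{SCKPF19} M.~Sorour, A.~Cherubini, A.~Khelloufi, R.~Passama, and P.~Fraisse, ``Complementary-route based ICR control for steerable wheeled mobile robots,'' \emph{Robot. Auton. Syst.}, vol.~118, pp.~131--143, 2019.

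\bibitem{LHGA25} S.~Liu, I.~Had\v{z}i\'c, A.~Gupta, and A.~Arab, ``Motion planning and control of an overactuated 4-wheel drive with constrained independent steering,'' arXiv:2510.19054, 2025.

\bibitem{TLSP26} T.~Tao, J.~J. Liu, R.~Salakhutdinov, and D.~Pathak, ``Pixel: A co-designed full-stack robot system for learning general-purpose mobile manipulation,'' arXiv:2611.03648, 2026.

\bibitem{MS03} P.~Morin and C.~Samson, ``Practical stabilization of driftless systems on Lie groups: The transverse function approach,'' \emph{IEEE Trans. Autom. Control}, vol.~48, no.~9, 2003.

\bibitem{WW26} I.~J. Willebeek-LeMair and C.~A. Woolsey, ``Practical complete tracking with pivoted unidirectional actuation,'' arXiv:2604.05979, 2026.

\bibitem{ACB95} B.~d'Andr\'ea-Novel, G.~Campion, and G.~Bastin, ``Control of wheeled mobile robots not satisfying ideal velocity constraints: A singular perturbation approach,'' \emph{Int. J. Robust Nonlinear Control}, vol.~5, 1995.

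\bibitem{WL08} D.~Wang and C.~B. Low, ``Modeling and analysis of skidding and slipping in wheeled mobile robots: Control design perspective,'' \emph{IEEE Trans. Robot.}, vol.~24, no.~3, 2008.

\bibitem{AM89} J.~C. Alexander and J.~H. Maddocks, ``On the kinematics of wheeled mobile robots,'' \emph{Int. J. Robot. Res.}, vol.~8, no.~5, 1989.

\bibitem{MB06} T.~D. Murphey and J.~W. Burdick, ``The power dissipation method and kinematic reducibility of multiple-model robotic systems,'' \emph{IEEE Trans. Robot.}, vol.~22, no.~4, 2006.

\bibitem{GRP91} S.~Goyal, A.~Ruina, and J.~Papadopoulos, ``Planar sliding with dry friction. Part 1. Limit surface and moment function,'' \emph{Wear}, vol.~143, 1991.

\bibitem{SLWM02} H.~Storck, W.~Littmann, J.~Wallaschek, and M.~Mracek, ``The effect of friction reduction in presence of ultrasonic vibrations and its relevance to travelling wave ultrasonic motors,'' \emph{Ultrasonics}, vol.~40, 2002.

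\bibitem{GGG20} J.~Y. Goh, T.~Goel, and J.~C. Gerdes, ``Toward automated vehicle control beyond the stability limits: Drifting along a general path,'' \emph{J. Dyn. Syst. Meas. Control}, vol.~142, no.~2, 2020.

\bibitem{MF68} R.~B. McGhee and A.~A. Frank, ``On the stability properties of quadruped creeping gaits,'' \emph{Math. Biosci.}, vol.~3, 1968.

\bibitem{T92} A.~R. Teel, ``Global stabilization and restricted tracking for multiple integrators with bounded controls,'' \emph{Syst. Control Lett.}, vol.~18, no.~3, 1992.

\end{thebibliography}

\end{document}
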